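# How Many Models Does Serial Data Allocation Create? Two Sources versus Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Serial data allocation offers each observation of a switching system to a list of models, and creates a new model when all of them refuse it. We ask how many models are created when a model accepts every datum that it can fit together with those it already holds. We assume that fitting is decided by pairs of data (as it is for Lipschitz models), that each source can be fitted by one model, and that the $n$ data arrive in uniformly random order.

For two sources, the specialization variable of Petridis and Kehagias obeys an exact conservation law. We deduce that the first model collects $\Omega((n^2\log n)^{1/3})$ data in expectation, which is sharp. If the rejected data are reshuffled for each new model, the worst-case expected number of models is $\Theta((n/\log n)^{1/3})$. Without reshuffling it is $O(n^{3/5}\log^{2/5}n)$; this bound applies to First-Fit coloring of any bipartite graph in random order. For three sources and any $\delta>0$, the reshuffled scheme can create $n^{1-\delta}$ models.

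## 1 Introduction

A switching system produces observations according to

$$y(t)=f_{z(t)}(x(t)),\qquad z(t)\in\{1,\dots,K\},$$

where $x(t)$ collects past inputs and outputs, and the active *source* $z(t)$ is hidden. To identify the system, one must distribute unlabeled data among several models.

Petridis and Kehagias [1] study a serial method of doing so. Writing $N_{i1}$ for the number of source $i$ data held by the first model, they introduce the *specialization variable*

$$X=N_{11}-N_{21}.$$

They postulate acceptance probabilities which reinforce the sign of $X$, and conclude that the model specializes in one of two sources. For more sources they propose to repeat the procedure on the rejected data. Ideally, the number of models created then reveals $K$.

We ask what remains of this picture when acceptance is determined by the data themselves. A model that has accepted data from two sources may become unable to accept much more from either. How often can this happen, and how many models result?

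We answer for a consistency criterion, defined in Section 2, which replaces the test against a single current prediction used as an example in [1]. With two sources, $X$ is the final value of a martingale. Its jumps count the data which the model shuts out, so a model cannot shut out nearly everything in a few steps and still finish with a small $|X|$. This gives sharp bounds for the first model and for the scheme with reshuffling. A monotonicity argument extends the method to the online scheme. With three sources the guarantees for the first model and for reshuffling fail, by a polynomial factor. Section 4 compares these results with earlier work on graph coloring.

## 2 Data Allocation by a Consistency Criterion

Fix a class of models and a tolerance $\varepsilon\ge0$. A set of data is *consistent* if some model in the class fits all of them within $\varepsilon$, as in bounded-error identification [2]. Two data *conflict* if they form an inconsistent pair. Let $V$ be a set of $n$ data, of which $n_i$ come from source $i$. We assume the following throughout.

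**C1** A set of data is consistent whenever no two of its members conflict.

**C2** Data from the same source never conflict.

**C3** The data are presented in uniformly random order.

Condition C3 holds for i.i.d. data, after conditioning on the unordered sample. It also holds for any recorded trajectory whose pairs $(x(t),y(t))$ have been shuffled.

For example, take the 1-Lipschitz maps, with the maximum norm on outputs. Data $v,w$ conflict when $\|y_v-y_w\|_\infty>\|x_v-x_w\|+2\varepsilon$. A set without conflicts is fitted, coordinate by coordinate, by the McShane extension $\min_v(y_v+\varepsilon+\|x-x_v\|)$, so C1 holds. C2 holds if the sources are 1-Lipschitz and the noise is at most $\varepsilon$.

By C2, the *conflict graph* is $K$-partite. Conversely, every $K$-partite graph arises in this example, if inputs may have dimension $n$ and outputs dimension $K$. Put $\rho(v,w)=1/2$ on edges and $\rho(v,w)=1$ on other distinct pairs. Take $x_v=(\rho(v,w))_{w\in V}$, with the maximum norm, and let source $k$ have the constant output $(1+2\varepsilon)e_k$. We may therefore specify a data set by its graph.

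**Online Scheme**

```
1. Start with no models.
2. For each datum v in turn:
   (a) Allocate v to the first model holding no datum in conflict with v.
   (b) If there is no such model, create one and allocate v to it.
```

**Peeling Scheme**

```
1. Put the unallocated data in a fresh random order. Create a model.
2. Pass through these data once. Allocate to the new model each datum
   which conflicts with none that the model already holds.
3. If any data remain, return to step 1.
```

Denote the numbers of models by $\hat K_{\rm on}$ and $\hat K_{\rm peel}$. The first model is the same in both schemes; let $N$ be the number of data it finally holds. The later models differ. In the online scheme they see a biased order, since a datum is passed on only after something in conflict with it has been accepted.

To see the link with [1], let data from two different sources conflict independently with probability $p$. The first model then accepts data from the two sources with probabilities $(1-p)^{N_{21}}$ and $(1-p)^{N_{11}}$. Their ratio is $(1-p)^{-X}$, so the sign of $X$ is reinforced.

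## 3 Analysis

Below, $c$ and $C$ denote positive constants which may change from line to line. They are absolute in Section 3.1.

### 3.1 Two Sources

Let $K=2$ and $n\ge2$, and evaluate $X$ after all data have been presented.

**Theorem 1** *If C1–C3 hold, then*

*(i) $EX=n_1-n_2$;*

*(ii) $EN\ge c\,(n^2\log n)^{1/3}$;*

*(iii) for every $n$ there is a data set with $EN\le C(n^2\log n)^{1/3}$.*

Conclusion (i) says that, on average, the first model absorbs the entire surplus of the more frequent source. The data which it rejects are balanced in expectation, whatever the model class and however unequal the sources.

**Theorem 2** *If C1–C3 hold, then $E\hat K_{\rm peel}\le C(n/\log n)^{1/3}$. For every $n$ there is a data set with $E\hat K_{\rm peel}\ge c\,(n/\log n)^{1/3}$.*

**Theorem 3** *If C1–C3 hold, then $E\hat K_{\rm on}\le C\,n^{3/5}\log^{2/5}n$.*

All three theorems rest on one lemma about a single model. To cover the online scheme, we allow data to reach the model with delays.

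Give each datum $v$ a deterministic *release time* $r_v\ge0$, and let it arrive after a further independent exponential time of mean 1. Call $v$ *available* if it has been released, has not been accepted, and conflicts with no accepted datum. The accepted set is then a Markov process, which each available datum joins at rate 1. Call $v$ *admitted* if it is available at time $r_v$.

Put $\sigma(v)=1$ for source 1 and $\sigma(v)=-1$ for source 2. When $v$ is accepted, let $d(v)$ be the number of available data in conflict with it; we say that $v$ *removes* these data. Define

$$M=\sum_{v\text{ accepted}}\sigma(v)d(v),\qquad S^2=\sum_{v\text{ accepted}}d(v)^2,\qquad I=\sum_{v\text{ admitted}}\sigma(v).$$

As before, $N$ is the number of accepted data and $X$ is the sum of their signs.

**Lemma 1** *For any release times, $X=I+M$, $EM=0$ and $EM^2=ES^2$. Moreover,*

$$\lambda\Pr(S\ge\lambda)\le 3E|X|\le3EN\qquad(\lambda>0).\tag{1}$$

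*Proof.* Every admitted datum is eventually accepted or removed, and the data removed by $v$ have sign $-\sigma(v)$. Hence $I=X-M$.

Let $M_t$ be the part of $M$ accumulated by time $t$. Its drift is the sum of $\sigma(v)\deg(v)$ over the graph of available data. Each edge contributes $+1$ and $-1$, so the drift is zero. Thus $M_t$ is a bounded martingale, which gives both moment identities.

For (1), let $Y_t$ be the conditional expectation of $X$ given the acceptances up to time $t$. If $\mathcal A_t$ is the accepted set, then

$$Y_t=M_t+I_t+\phi(t,\mathcal A_t).$$

Here $I_t$ is the signed count of admissions up to time $t$, and $\phi(t,\mathcal A)$ is the expected signed count of later admissions, starting from $\mathcal A$ at time $t$. The function $\phi(\cdot,\mathcal A)$ is continuous except at release times. So, almost surely, accepting $v$ at time $t$ makes $Y$ jump by

$$\sigma(v)d(v)+\phi(t,\mathcal A\cup\{v\})-\phi(t,\mathcal A).\tag{2}$$

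We claim that the two contributions to (2) cannot cancel. Suppose $\sigma(v)=1$. Run the process from $\mathcal A\cup\{v\}$ and from $\mathcal A$, using the same Poisson clocks, and accept a datum if it is available when its clock rings. The first run always holds a superset of the source 1 data of the second, and a subset of its source 2 data. Indeed, each ring preserves these inclusions, because a datum can be blocked only by the other source.

The first run therefore admits every source 1 datum admitted by the second, and no additional source 2 datum. Hence the difference of the $\phi$ terms is nonnegative. The case $\sigma(v)=-1$ is symmetric, so (2) has absolute value at least $d(v)$.

Burkholder's inequality [3, Theorem 3.1] states that every martingale $Y_0,\dots,Y_k$ satisfies

$$\lambda\Pr\Big(\sum_i(Y_i-Y_{i-1})^2>\lambda^2\Big)\le3E|Y_k|.$$

Apply it to $Y_t$ on increasingly fine and long grids, noting that $E|Y_t|\le E|X|$. The lower limit of the sums of squared increments is at least $S^2$. Fatou's lemma, followed by a limit from below in $\lambda$, gives (1). ∎

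The logarithm in Theorem 1 comes from a result of Shearer [4]. We recall his argument, because we need its conclusion for the random procedure. Let

$$h(d)=\frac{d\log d-d+1}{(d-1)^2}=\int_0^1\frac{1-s}{1+(d-1)s}\,ds.$$

This function is decreasing and convex, and $(d+1)h=1+(d-d^2)h'$.

**Lemma 2** (Shearer) *If the conflict graph is bipartite with average degree $d$, then $EN\ge nh(d)$.*

*Proof.* Use induction on $n$, the case $d=0$ being trivial. The first acceptance leaves $n'$ available data with $e'$ conflicts. We have $En'=n-1-d$ and

$$Ee'=\frac{nd}{2}-\frac1n\sum_v\deg(v)^2\le\frac{nd}{2}-d^2.$$

By induction and convexity,

$$EN\ge1+E\big[n'h(d)+h'(d)(2e'-dn')\big]\ge1+(n-1-d)h(d)+(d-d^2)h'(d)=nh(d).\qquad∎$$

*Proof of Theorem 1(i), (ii).* Set all release times to zero. Then $I=n_1-n_2$, and Lemma 1 gives (i).

For (ii), write $\mu=EN$. We may assume that $n$ is large and $\mu\le n^{3/4}$. Put

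$$D=\frac{n\log n}{200\mu}.$$

Then $D\ge n^{1/4}$, so $h(D)\ge(\log n)/(8D)$ and $(n/2)h(D)\ge12\mu$.

Let $\tau$ be the number of acceptances made until either fewer than $n/2$ data are available, or their average degree is below $D$. If at least $n/2$ data are available at that moment, Lemma 2 gives at least $12\mu$ further acceptances in conditional expectation. This event therefore has probability at most $1/12$.

Each of the first $\tau$ acceptances removes at least $D$ data in conditional expectation. Hence $E\tau\le n/D$, and $\Pr(\tau>12n/D)\le1/12$.

So, with probability at least $5/6$, at most $12n/D$ acceptances remove at least $n/2-12n/D\ge n/4$ data. By the Cauchy–Schwarz inequality, $S^2\ge nD/192$ on this event. Now (1) gives $\mu^2\ge c\,nD$, that is, $\mu^3\ge c\,n^2\log n$. ∎

*Proof of Theorem 2 and Theorem 1(iii).* By Theorem 1(ii), a pass through $i\ge1$ data accepts at least $\psi(i)=c\,(i^2\log2i)^{1/3}$ of them in expectation. Let $\Psi(i)=\sum_{k\le i}1/\psi(k)$. Since $\psi$ is increasing, each pass lowers the value of $\Psi$ at the number of remaining data by at least 1 in expectation. Thus

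$$E\hat K_{\rm peel}\le\Psi(n)\le C(n/\log n)^{1/3}.$$

For the examples, we may take $n$ large. Let $|n_1-n_2|\le1$, and let data from different sources conflict independently with probability $p=(\log n/n)^{2/3}$. We average over this graph too. A pass need only examine pairs with an accepted member, so conflicts among the remaining data are still independent with probability $p$.

Attach the subscript $j$ to the quantities of pass $j$. The signed count of the remaining data is $I_j$ before this pass and $I_j-X_j=-M_j$ after it. Consequently

$$X_j=M_j-M_{j-1}\quad(j\ge2),\qquad |X_1-M_1|\le1.$$

Examine the conflicts of each datum when it is accepted. Given the past, $d(v)$ is binomial with at most $n$ trials, so its second moment is at most $1+pn$ times its mean. Since $\sum d(v)\le n$, Lemma 1 gives $EM_j^2\le n(1+pn)$. Hence $E|X_j|\le Cn\sqrt p$.

Put $s=\lceil3p^{-1}\log n\rceil$. The probability that some $s$ data from each source form a consistent set is at most $n^{2s}e^{-ps^2}\le1/n$. Outside this event, $N_j\le|X_j|+2s$. Therefore, for every $j$,

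$$EN_j\le C\big(n\sqrt p+p^{-1}\log n\big)\le C(n^2\log n)^{1/3}.$$

Taking $j=1$ proves Theorem 1(iii) for some graph. By Markov's inequality, data remain after $\lfloor c\,(n/\log n)^{1/3}\rfloor$ passes with probability at least $1/2$. This proves the lower bound of Theorem 2 for some graph. ∎

*Proof of Theorem 3.* Write $\hat K=\hat K_{\rm on}$, and generate the order by independent exponential arrival times. Let $\mathcal G_j$ record the data accepted by models $1,\dots,j-1$ and their arrival times. For every other datum $v$, let $r_v$ be the first time at which each of these models holds a datum in conflict with $v$. For $j=1$, put $r_v=0$.

Arrival times of the other data are compatible with the recorded history exactly when each exceeds the corresponding $r_v$. By memorylessness, model $j$ is therefore in the situation of Lemma 1, conditionally on $\mathcal G_j$. The event $\{j\le\hat K\}$ belongs to $\mathcal G_j$, and on it $\mu_j=E[N_j\mid\mathcal G_j]\ge1$.

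Just before model $j$ is created, let $F_j\ge1$ be the number of data, not yet presented, which all existing models would refuse. All of them are admitted to model $j$. Hence

$$F_j\le N_j+\sum d(v)\le N_j+N_j^{1/2}S_j.$$

Integrating (1) gives $E[S_j^{2/3}\mid\mathcal G_j]\le3(3\mu_j)^{2/3}$. By Hölder's inequality, on $\{j\le\hat K\}$,

$$E[F_j^{1/2}\mid\mathcal G_j]\le\mu_j^{1/2}+\mu_j^{1/4}\,E[S_j^{2/3}\mid\mathcal G_j]^{3/4}\le C\mu_j^{3/4}.$$

Since $\sum_jE\mu_j=n$, another application of Hölder's inequality yields

$$E\sum_{j\le\hat K}F_j^{1/2}\le C(E\hat K)^{1/4}n^{3/4}.\tag{3}$$

On the other hand, suppose that $i$ data are still to be presented and that $F$ of them would be refused by all existing models. The next datum creates a model with probability $F/i$. Therefore

$$E\sum_{j\le\hat K}F_j^{-1}\le\sum_{i=1}^n\frac1i\le1+\log n.\tag{4}$$

Write $1=F_j^{1/3}F_j^{-1/3}$ and sum over $j\le\hat K$. Hölder's inequality, (3) and (4) give

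$$E\hat K\le C(E\hat K)^{1/6}n^{1/2}(1+\log n)^{1/3},$$

which is the assertion. ∎

### 3.2 Many Sources

The many-source argument of [1] treats all sources but one as a single composite source. Under our criterion a composite source may violate C2, and Lemma 1 is lost. The next theorem shows that three sources already behave very differently from two.

**Theorem 4** *For every $\delta>0$ and all sufficiently large $n$, there is a set of $n$ data from three sources, satisfying C1 and C2, with the following property. Under C3, with probability at least $1-n^{-2}$, the peeling scheme creates more than $n^{1-\delta}$ models, and each of the first $\lfloor n^{1-\delta}\rfloor$ models holds at most $n^\delta$ data.*

The construction uses pairs of equally large groups of data which remove each other, like the two sources in Theorem 1(iii). Left alone, a pair eventually loses its balance and one group survives. We arrange for smaller pairs to finish it off before this happens. The third source lets both groups of a smaller pair conflict equally with the group they must remove, so that their own balance is preserved.

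The following lemma describes one nearly balanced pair.

**Lemma 3** *Suppose that $u(0)=u_*(0)=0$ and, on an interval $[0,T]$,*

$$\dot u=\Lambda e^{-u_*-G},\qquad\dot u_*=\Lambda e^{-u-G_*},$$

*where $\Lambda\ge0$, $G$ and $G_*$ are bounded measurable functions. Put $U(s)=\int_0^s\Lambda e^{-G}$. Assume that, for some $Q\ge2$,*

$$1+U\le2Q,\qquad|G-G_*|\le\beta(1+U)/Q.$$

*If $\beta\log Q$ is below a suitable absolute constant, then both $u$ and $u_*$ equal $\log(1+U)+O(\beta\log Q)$.*

*Proof.* We have $\frac d{ds}e^u=\dot Ue^{u-u_*}$. As long as $|u-u_*|\le1$, both $e^u$ and $e^{u_*}$ are thus within constant factors of $1+U$. It follows that

$$\Big|\frac d{ds}(e^{-u}-e^{-u_*})\Big|=\Lambda e^{-u-u_*}\,|e^{-G}-e^{-G_*}|\le\frac{C\beta\,\dot U}{Q(1+U)}.$$

Integrating, and multiplying by $e^u\le CQ$, gives $|u-u_*|\le C\beta\log Q<1$. This bound therefore holds on all of $[0,T]$. Substituting it into the first identity completes the proof. ∎

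*Proof of Theorem 4.*

**Step 1: the data.** Fix an integer $L\ge12$ with $26/(L+15)<\delta$, and put

$$R=n^{1/(L+15)},\quad\ell=\log n,\quad p=R^{-10},\quad\theta=\ell^{-4L-3},\quad\alpha_i=\theta^{2i-2},\quad b_i=R^{-\min(i-1,3)}.$$

Constants may now depend on $L$, and $\tilde O$ hides a factor $\ell^{O(1)}$.

There are $L$ *layers*. Layer $i$ consists of three *pairs* $(i,a)$, $a=1,2,3$. Pair $(i,a)$ consists of two *groups*, one from each source other than $a$. The other group in the pair of $g$ is denoted by $g^*$. Each group of layer $i$ has $mb_i$ data, up to rounding, where $6m\sum_ib_i=n$.

Data in groups $g,h$ conflict independently with probability $1-\exp(-pw_{gh})$. For a group $g$ of layer $i$ and source $a$, set

$$w_{gh}=w_{hg}=\begin{cases}\alpha_i&\text{if }h=g^*,\\ \theta\alpha_i&\text{if }h\text{ belongs to pair }(i+1,a),\\ \alpha_i/2&\text{if }h\text{ belongs to a pair }(k,a)\text{ with }k\ge i+4.\end{cases}$$

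All remaining weights are zero. Then C2 holds, and the two groups of a pair have identical weights to all earlier layers.

Define

$$Q_i=R(2\theta)^{-\lceil i/3\rceil},\qquad A_i=b_i\Big/\prod_{k\le i-4}Q_k,$$

and, for $1\le i<L$,

$$\kappa_i=2\theta\alpha_iA_{i+1},\qquad T_i=\ell^2/\kappa_i.$$

Put $T_i=0$ for $i\le0$. One checks that $Q_i=\alpha_iA_i/\kappa_i$. Up to factors $\ell^{O(1)}$, the numbers $Q_i$, $A_i$, $T_i$ equal $R$, $R^{1-i}$, $R^i$.

As in Theorem 2, each pass leaves the conflicts among the remaining data unexamined. We shall prove:

> If at most $R^{L+6}$ data have been allocated, the next pass accepts at most $R^{17}$ data, with probability at least $1-n^{-3}$.

Applying this to $\lfloor R^{L-11}\rfloor$ successive passes, and then fixing a suitable graph, proves the theorem.

**Step 2: differential equations for one pass.** Give the remaining data independent exponential arrival times of mean $pm$. When a datum arrives, examine its conflicts with the accepted data. Let $\nu_g(s)$ count the acceptances from group $g$, and let $n_g(s)$ count its data which have not yet arrived. The intensity of $\nu_g$ is

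$$\frac{n_g(s)}{pm}\exp\Big(-p\sum_hw_{gh}\nu_h(s)\Big).$$

Let $\xi_g(s)$ be $p$ times the integral of this intensity, and put $u_g=\alpha_i\xi_g$ for $g$ in layer $i$. Let $s^*$ be the smaller of $T_{L-1}$ and the first time at which some $u_g$ reaches $\ell$.

Every group originally has at least $R^{L+12}/7$ data, and $T_{L-1}/(pm)=\tilde O(R^{-6})$. By the Chernoff bound, $n_g(s)=mb_i(1+O(R^{-5}))$ up to time $T_{L-1}$.

Before $s^*$, each integrated intensity is at most some $\bar y=\tilde O(R^{10})$. A counting process then deviates from its integrated intensity by more than $\lambda$ with probability at most $2\exp(-\lambda^2/(2\bar y+2\lambda))$, by the exponential martingale inequality. Taking $\lambda=\ell\sqrt{\bar y}$ gives $|p\nu_g-\xi_g|=\tilde O(R^{-5})$.

These estimates hold together with probability $1-o(n^{-3})$. They imply that, on $[0,s^*]$,

$$\dot\xi_g=(1+O(R^{-4}))\,b_i\exp\Big(-\sum_hw_{gh}\xi_h\Big)\qquad(g\text{ in layer }i).\tag{5}$$

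**Step 3: the layers disappear in turn.** Put $\eta_i=\theta\ell^{4i+2}$, so that $\eta_0=\theta\ell^2$ and $\eta_{L-1}=\ell^{-5}$. We deduce the following from (5), by induction on $i=1,\dots,L-1$.

**(P$_i$)** *We have $s^*\ge T_i$. For $g$ in layer $i$ and $T_i\le s\le s^*$,*

$$|u_g(s)-\log Q_i|\le\eta_i,\qquad\sum_hw_{gh}\xi_h(s)\ge\ell^2/2.$$

Assume (P$_j$) for all $j<i$. Write $\eta=\eta_{i-1}$, and restrict time to $s\le\min(T_i,s^*)$.

For a group $h$ of layer $k$, let

$$B_h=b_k\exp\Big(-\sum_{h'}w_{hh'}\xi_{h'}\Big),$$

where the sum includes only layers up to $k-4$. Then $\dot\xi_h\le2B_h$. Each layer $j\le k-4$ contributes to this sum the average of two of its variables $u_g$. The induction hypothesis therefore gives

$$B_h(s)=A_k(1+O(\eta))\qquad(k\le i+3,\ s\ge T_{k-4}),\tag{6}$$

$$\int_0^{\min(T_j,s^*)}B_h\,ds=\tilde O(R^{-2})\qquad(j\le i,\ k\ge j+3).\tag{7}$$

To check (7), note that on $[T_{j'-1},T_{j'}]$, for $1\le j'\le j$, we have

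$$B_h\le CR^{-3}/(Q_1\cdots Q_{j'-1})=\tilde O(R^{-2-j'}),$$

while $T_{j'}=\tilde O(R^{j'})$.

Equations (6) and (7) bound all the later layers on our time interval:

- In layers $k\ge i+3$, (7) with $j=i$ gives $\xi_h=\tilde O(R^{-2})$.
- In layer $i+2$, (7) with $j=i-1$ and then (6) give $\xi_h=\tilde O(R^{-1})$.
- In layer $i+1$, (7) with $j=i-2$ and then (6) give $\theta\alpha_i\xi_h=O(\ell^2)$. Thus $u_h=O(\theta\ell^2)$.

Consider (5) for a group $h$ of layer $i+1$. Layer $i$ contributes at most $2\theta\ell$ to the exponent, since $s\le s^*$. The partner of $h$ and the later layers contribute $O(\theta\ell^2)$. So $\dot\xi_h=(1+O(\eta))B_h$, and

$$\xi_h(s)=A_{i+1}s\,(1+O(\eta))+\tilde O(R^{-2}).\tag{8}$$

Now take a pair $g,g^*$ of layer $i$. Write (5) as

$$\dot u_g=\Lambda e^{-u_{g^*}-G_g},\qquad\dot u_{g^*}=\Lambda e^{-u_g-G_{g^*}}.$$

The factor $\Lambda=\alpha_iB_g(1+O(\theta\ell))$ contains the effect of all earlier layers, and is exactly the same for both groups. The terms $G_g,G_{g^*}$ contain the later layers and the error factor of (5). By (8), each equals

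$$\kappa_is\,(1+O(\eta))+\tilde O(R^{-2}).$$

Use $\kappa_is\le\ell^2$, equation (6), and equation (7) with $j=i-3$. This gives

$$U(s)=\int_0^s\Lambda e^{-G_g}=Q_i(1-e^{-\kappa_is})(1+O(\eta\ell^2))+\tilde O(R^{-2}).$$

Since $\kappa_is\le2\ell^2(1-e^{-\kappa_is})$ and $Q_i=\tilde O(R)$, we obtain

$$|G_g-G_{g^*}|\le C\eta\kappa_is+\tilde O(R^{-2})\le C\eta\ell^2\,(1+U)/Q_i.$$

Lemma 3 now shows that $u_g$ and $u_{g^*}$ equal $\log(1+U)+O(\eta\ell^3)$.

In particular, no variable $u$ in any layer reaches $\ell$ on our interval, so $s^*\ge T_i$. At time $T_i$ we have $u_g=\log Q_i+O(\eta\ell^3)$. By (8), layer $i+1$ then contributes $(1+o(1))\ell^2$ to the exponent of $g$, and this contribution cannot decrease. The subsequent increase of $u_g$ is at most $2T_{L-1}e^{-\ell^2/2}$. Since $\eta_i=\eta\ell^4$, this proves (P$_i$).

**Step 4: the end of the pass.** By time $T_{L-1}$, the model has accepted $\tilde O(R^{10})$ data. A datum which has not yet arrived can be accepted only if it conflicts with none of them.

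Given the past, these events are independent. In layers below $L$, each has probability at most $2e^{-\ell^2/2}$, by (P$_i$). In layer $L$, each has probability at most $CA_L/b_L$, by (6). The expected number of such data is thus $O(mA_L)+o(1)=\tilde O(R^{16})$. By the Chernoff bound there are at most $R^{17}/2$ of them, with probability $1-o(n^{-3})$. This proves the claim of Step 1. ∎

## 4 A Connection to Graph Coloring

The first model is the random greedy independent set of the conflict graph. The peeling scheme colors the graph by repeatedly extracting such sets. The online scheme is First-Fit coloring in random order.

For the greedy set, Shearer's bound [4] depends on the average degree and gives only order $\log n$ in dense graphs. Chen, Mikulincer, Reichman and Wein [5] used sparse random bipartite graphs, following the accepted counts on the two sides, to show that the greedy set can be much smaller than a maximum one. Our example for Theorem 1(iii) is of the same kind. Theorem 1(ii) shows that, at the right density, it is the worst of all bipartite graphs up to a constant. By Theorem 4, no lower bound $n^c$ holds for 3-colorable graphs.

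We have not found the identity of Theorem 1(i) in the literature. The use of a martingale to count the survivors of mutual attrition is familiar from the OK Corral process [6].

First-Fit can use $n/2$ colors on a bipartite graph in an adversarial order. In random order, its worst-case expectation on forests is $\Theta(\log n/\log\log n)$: the upper bound is in [7, 8] and the lower bound in [7]. Bosek, Gutowski, Lasoń and Przybyło [7] conjectured a polylogarithmic bound for all bipartite graphs. Ye, Xu, Wang, Zheng and Li [9] analyzed dense examples. Yoneda and Yoneda [10] report a recent preprint which refutes the conjecture, with a lower bound $\Omega(n^{1/2000})$. Theorem 3 approaches the problem from the other side. We know of no earlier upper bound $O(n^{1-c})$ valid for all bipartite graphs.

Kučera [11] showed that First-Fit in random order can use a nearly linear number of colors on graphs of chromatic number at most $n^\delta$. Theorem 4 obtains nearly linear growth with chromatic number 3, but for the peeling scheme. Our lower bounds concern these greedy rules only: a different online rule colors every bipartite graph with $O(\log n)$ colors [12].

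## 5 Conclusions and Future Research

Under a pairwise consistency criterion and a random order, the specialization variable controls serial allocation without any postulated acceptance probabilities. For two sources it fixes the worst-case expected size of the first model and the worst-case expected number of peeled models, both up to constants. It also gives a polynomially sublinear bound for the online scheme. For three sources, peeling can create nearly as many models as there are data.

Three questions remain open here. We do not know the correct exponent for the online scheme with two sources, and we do not claim that $3/5$ is sharp. For the online scheme with three sources, Theorem 4 describes only the first model. Finally, C1 excludes classes such as linear models, where inconsistency may involve more than two data; it would be interesting to find a conservation law for them.
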